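\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\def\bar{\overline}

\begin{document}

\title{A short proof of H\"older stability for a boundary control problem with finitely many mixed constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We give a short proof of a theorem of Son and Dao on a parametric boundary control problem for a semilinear elliptic equation in a planar $C^{1,1}$ domain, with constraints $g_i(x,y,\lambda)+u\le0$. Under their smoothness, sign and second-order assumptions, the optimal controls near the reference solution are bounded and satisfy a H\"older estimate of order $1/2$ in $L^2$ at the reference parameter. The estimate holds in $L^\infty$ if the largest $g_i$ is uniformly separated from the others, and in that case the argument even gives order~$1$. The proof takes $u+\max_i g_i$ as the control and uses one exact formula for the increment of the cost. It needs neither a constraint qualification nor multipliers for the perturbed problems.

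\medskip
\noindent{\bf Key words.} Solution stability~$\cdot$~Boundary control~$\cdot$~Mixed control-state constraints~$\cdot$~Change of control variable~$\cdot$~Increment formula.

\medskip
\noindent{\bf AMS Subject Classifications.} 49K40~$\cdot$~49K20

\section{Introduction}

Fix a bounded domain $\Omega\subset\mathbb R^2$ with $C^{1,1}$ boundary $\Gamma$, and an exponent $2<r<4$. For $\lambda\in L^\infty(\Gamma)$, problem $(P(\lambda))$ consists in minimizing
\[
J(y,u,\lambda)=\int_\Omega L(x,y)\,dx+\int_\Gamma\Big(\ell(x,y,\lambda)+\alpha(\lambda)u+\frac12\beta(\lambda)u^2\Big)ds
\]
over the pairs $(y,u)\in W^{1,r}(\Omega)\times L^2(\Gamma)$ that satisfy
\begin{gather}
Ay+h(x,y)=0\ \text{ in }\Omega,\qquad \partial_\nu y=u+\lambda\ \text{ on }\Gamma,\label{state}\\
g_i(x,y,\lambda)+u\le0\ \text{ a.e. on }\Gamma,\qquad i=1,\dots,m.\label{mixed}
\end{gather}
Here $Ay=-\sum_{i,j}D_j(a_{ij}D_iy)+a_0y$, and $\partial_\nu$ is the associated conormal derivative. The matrix $(a_{ij})$ is symmetric, Lipschitz on $\bar\Omega$ and uniformly positive definite, and $a_0\in L^\infty(\Omega)$ is nonnegative and not a.e.\ zero. We write $\mathcal F(\lambda)$ for the feasible set, and we fix a parameter $\bar\lambda$ and a pair $\bar z=(\bar y,\bar u)\in\mathcal F(\bar\lambda)$. The question is how far the solutions of $(P(\lambda))$ near $\bar z$ can lie from $\bar z$.

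For linear-quadratic elliptic problems with mixed constraints, Lipschitz stability was proved by Alt et al.\ \cite{AGMR}. Kien et al.\ \cite{KTWY} obtained a H\"older estimate in $L^\infty$ for a semilinear problem with distributed control, and Son and Dao \cite{SD} extended their method to $(P(\lambda))$. Lipschitz estimates for related elliptic and parabolic problems can be found in \cite{Tuan} and \cite{Khanh}. The proof in \cite{SD}, the only one we know for this problem, verifies Robinson's constraint qualification by a maximum principle. It then imports an abstract stability theorem and a uniform bound on multipliers from \cite{KTWY}, and compares the optimality systems of $(P(\lambda))$ and $(P(\bar\lambda))$.

We prove the full theorem of \cite{SD} without these steps. In terms of the control
\[
v=u+\max_i g_i(\cdot,y,\lambda),
\]
the constraints \eqref{mixed} become $v\le0$, which involves neither $y$ nor $\lambda$. The $L^2$ estimate then follows from quadratic growth by a one-line comparison. The new cost need not be differentiable, but its increments obey an exact formula, and both $L^\infty$ assertions follow from that formula. The only multiplier used is the one supplied by the hypothesis.

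The ingredients have precedents. Taking an affine mixed constraint as the new control goes back to Meyer, R\"osch and Tr\"oltzsch \cite{MRT,MT}. The function $\max_i g_i$ and a Robin form of the adjoint equation occur in \cite{SD}, in the analysis of the multipliers, and a linear Robin problem is used in \cite{NTGH} to verify a constraint qualification. Adjoint equations with averaged coefficients are used in Sturm's method in shape optimization \cite{Sturm}. The proof of quadratic growth and the comparison over a fixed feasible set are standard \cite[Sections 3.3 and 4.4.1]{BS}, and the former is also the argument of \cite{SD}. Our contribution is to apply the substitution to the nonsmooth, parameter-dependent maximum, and to replace the multiplier analysis by the increment formula.

Section 2 contains the hypotheses and the theorem, and Section 3 the proof.

\section{Assumptions and the main result}

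Put $Y=W^{1,r}(\Omega)$, $U=L^2(\Gamma)$ and $Z=Y\times U$, with $\|(y,u)\|=\|y\|_Y+\|u\|_2$. The symbols $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote norms on $\Gamma$, and $B(\cdot,\cdot)$ is an open ball. The space $Y$ is reflexive and embeds compactly in $C(\bar\Omega)$. Let
\[
\mathcal S_R(\lambda)=\operatorname{argmin}\{J(z,\lambda): z\in\mathcal F(\lambda)\cap B(\bar z,R)\}.
\]
Square brackets indicate evaluation at the reference point, as in $g_{iy}[x]=g_{iy}(x,\bar y(x),\bar\lambda(x))$. We often omit the variable $x$.

The hypotheses are those of \cite{SD}, except that we do not require derivatives with respect to $\lambda$.
\begin{enumerate}
\item[(H1)] Each $\varphi\in\{L,h\}$ is a Carath\'eodory function on $\Omega\times\mathbb R$, of class $C^2$ in $y$. The functions $\varphi,\varphi_y,\varphi_{yy}$ are Lipschitz in $y$ on bounded sets, uniformly in $x$, and $\varphi(\cdot,0),\varphi_y(\cdot,0)\in L^\infty(\Omega)$.
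\item[(H2)] Each $\psi\in\{\ell,g_1,\dots,g_m\}$ is a Carath\'eodory function on $\Gamma\times\mathbb R^2$, of class $C^2$ in $y$. The functions $\psi,\psi_y,\psi_{yy}$ are Lipschitz in $(y,\lambda)$ on bounded sets, uniformly in $x$, and $\psi(\cdot,0,0),\psi_y(\cdot,0,0)\in L^\infty(\Gamma)$.
\item[(H3)] $\alpha$ and $\beta$ are locally Lipschitz, and $\beta(\bar\lambda)\ge\gamma$ a.e.\ on $\Gamma$ for some $\gamma>0$.
\item[(H4)] $h(\cdot,0)=0$, $h_y\ge0$, and $g_{iy}[x]\ge0$ a.e.\ on $\Gamma$ for every $i$.
\item[(H5)] There are a number $\sigma_1>0$ and measurable sets $\Gamma_1,\dots,\Gamma_m$ covering $\Gamma$ such that $g_k[x]\le g_i[x]-\sigma_1$ a.e.\ on $\Gamma_i$ whenever $k\ne i$.
\end{enumerate}

Equations are understood in the weak sense, with the bilinear form
\[
a(y,\phi)=\int_\Omega\Big(\sum_{i,j}a_{ij}D_iyD_j\phi+a_0y\phi\Big)dx.
\]
Let $r'=r/(r-1)$. Since $r'>4/3$, the trace maps $W^{1,r'}(\Omega)$ continuously into $L^2(\Gamma)$. By density, it makes no difference whether \eqref{state} is tested with $H^1(\Omega)$ or with $W^{1,r'}(\Omega)$.

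\begin{definition}
A pair $(\eta,\omega)\in Z$ is a \emph{critical direction} if
\begin{enumerate}
\item[(i)] $\nabla_zJ(\bar z,\bar\lambda)(\eta,\omega)\le0$;
\item[(ii)] $A\eta+h_y[\cdot]\eta=0$ in $\Omega$ and $\partial_\nu\eta=\omega$ on $\Gamma$;
\item[(iii)] $g_{iy}[\cdot]\eta+\omega\le0$ a.e.\ on $\{g_i[\cdot]+\bar u=0\}$, for every $i$.
\end{enumerate}
\end{definition}

\begin{definition}\label{mult}
A tuple $(\vartheta,e_1,\dots,e_m)\in W^{1,r'}(\Omega)\times U^m$ is a \emph{Lagrange multiplier} at $\bar z$ if
\begin{enumerate}
\item[(i)] $A\vartheta+h_y[\cdot]\vartheta=-L_y[\cdot]$ in $\Omega$ and $\partial_\nu\vartheta=-\ell_y[\cdot]-\sum_ig_{iy}[\cdot]e_i$ on $\Gamma$, with test functions in $Y$;
\item[(ii)] $\alpha(\bar\lambda)+\beta(\bar\lambda)\bar u-\vartheta+\sum_ie_i=0$ on $\Gamma$;
\item[(iii)] $e_i\ge0$ and $e_i(g_i[\cdot]+\bar u)=0$ on $\Gamma$, for every $i$.
\end{enumerate}
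\end{definition}

Two misprints in the arXiv version of \cite{SD} should be mentioned. Its introduction displays $h$ in the boundary condition, although its weak formulation, theorem and proof have $h$ in $\Omega$, as in \eqref{state}. Its Definition 2.2 has $-A\vartheta$ in the adjoint equation, although the proof of its Lemma 3.4 uses $A\vartheta$, as above.

\begin{definition}
The pair $\bar z$ is \emph{locally strongly optimal} if there are $\sigma,\rho>0$ such that
\begin{equation}\label{growth}
J(z,\bar\lambda)\ge J(\bar z,\bar\lambda)+\sigma\|z-\bar z\|^2\qquad\text{for all }z\in\mathcal F(\bar\lambda)\cap B(\bar z,\rho).
\end{equation}
\end{definition}

\begin{theorem}[{Son and Dao \cite[Theorem 2.1]{SD}}]\label{main}
Assume {\rm(H1)--(H4)}. Let $(\vartheta,e_1,\dots,e_m)$ be a Lagrange multiplier at $\bar z$ such that
\begin{align*}
Q(\eta,\omega):={}&\int_\Omega\big(L_{yy}[x]+\vartheta h_{yy}[x]\big)\eta^2\,dx\\
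&+\int_\Gamma\Big(\big(\ell_{yy}[x]+\sum_ie_ig_{iyy}[x]\big)\eta^2+\beta(\bar\lambda)\omega^2\Big)ds>0
\end{align*}
for every nonzero critical direction $(\eta,\omega)$. Then $\bar z$ is locally strongly optimal, and there are $R_0,s_0,l_0>0$ with the following property. If $\|\lambda-\bar\lambda\|_\infty<s_0$ and $(\hat y,\hat u)\in\mathcal S_{R_0}(\lambda)$, then $(\hat y,\hat u)$ is locally optimal for $(P(\lambda))$, $\hat u\in L^\infty(\Gamma)$, and
\begin{equation}\label{est2}
\|\hat y-\bar y\|_Y+\|\hat u-\bar u\|_2\le l_0\|\lambda-\bar\lambda\|_\infty^{1/2}.
\end{equation}
If {\rm(H5)} also holds, there is $l_1>0$ such that, for the same $\lambda$ and $(\hat y,\hat u)$,
\begin{equation}\label{estinf}
\|\hat y-\bar y\|_Y+\|\hat u-\bar u\|_\infty\le l_1\|\lambda-\bar\lambda\|_\infty^{1/2}.
\end{equation}
\end{theorem}

\section{Proof of the main result}

We assume the hypotheses of Theorem \ref{main} throughout, and (H5) only where we say so. The letter $C$ denotes constants independent of the controls and of $\lambda$.

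We first recall the usual estimate for linear equations. The form $a$ is coercive on $H^1(\Omega)$, so by the trace theorem we can fix $\kappa>0$ with
\begin{equation}\label{coer}
a(\phi,\phi)-\kappa\|\phi\|_2^2\ge\kappa\|\phi\|_{H^1(\Omega)}^2\qquad\text{for all }\phi\in H^1(\Omega).
\end{equation}
Let $c$ and $b$ be measurable, with $0\le c\le N$ and $-\kappa\le b\le N$. For $f\in L^2(\Omega)$ and $w\in U$, the problem
\begin{equation}\label{lin}
Ap+cp=f\ \text{ in }\Omega,\qquad\partial_\nu p+bp=w\ \text{ on }\Gamma
\end{equation}
has a unique solution in $H^1(\Omega)$, and
\begin{equation}\label{ell}
\|p\|_Y\le C_N\big(\|f\|_{L^2(\Omega)}+\|w\|_2\big).
\end{equation}
Indeed, the Lax--Milgram lemma gives this bound in $H^1(\Omega)$. By moving lower-order terms to the right, we may therefore suppose that $a_0+c=1$ and $b=0$. For $f\in L^2(\Omega)$, this Neumann problem takes $w\in H^{-1/2}(\Gamma)$ to $p\in H^1(\Omega)$, and $w\in H^{1/2}(\Gamma)$ to $p\in H^2(\Omega)$, with the corresponding bounds \cite[Section 2.4.2]{Grisvard}. By interpolation it takes $w\in L^2(\Gamma)$ to $p\in H^{3/2}(\Omega)\hookrightarrow Y$.

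\begin{lemma}\label{Lgrowth}
The pair $\bar z$ is locally strongly optimal.
\end{lemma}

\begin{proof}
Otherwise there are $z_k=\bar z+t_kd_k\in\mathcal F(\bar\lambda)$, with $t_k\downarrow0$, $d_k=(\eta_k,\omega_k)$ and $\|d_k\|=1$, such that $J(z_k,\bar\lambda)-J(\bar z,\bar\lambda)\le t_k^2/k$. We may assume that $d_k\rightharpoonup d=(\eta,\omega)$, so that $\eta_k\to\eta$ uniformly. Taylor's formula gives, with remainders uniform in $x$,
\begin{gather*}
\nabla_zJ(\bar z,\bar\lambda)d_k\le O(t_k),\qquad A\eta_k+h_y[\cdot]\eta_k=O(t_k),\qquad\partial_\nu\eta_k=\omega_k,\\
g_{iy}[\cdot]\eta_k+\omega_k\le O(t_k)\quad\text{on }\{g_i[\cdot]+\bar u=0\}.
\end{gather*}
Passing to the weak limit, we see that $d$ is critical. By Definition \ref{mult}, the Lagrangian
\[
\mathcal L(z)=J(z,\bar\lambda)+a(y,\vartheta)+\int_\Omega h(y)\vartheta\,dx+\int_\Gamma\Big(\sum_ie_i\big(g_i(y,\bar\lambda)+u\big)-(u+\bar\lambda)\vartheta\Big)ds
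\]
is stationary at $\bar z$. It is at most $J(\cdot,\bar\lambda)$ on $\mathcal F(\bar\lambda)$, with equality at $\bar z$. Hence
\[
\tfrac12t_k^2Q(d_k)+O(t_k^3)=\mathcal L(z_k)-\mathcal L(\bar z)\le t_k^2/k,
\]
and $\limsup Q(d_k)\le0$. The terms of $Q(d_k)$ containing $\eta_k$ converge, and the term containing $\omega_k$ is weakly lower semicontinuous. Thus $Q(d)\le0$, which forces $d=0$. It follows that $\gamma\limsup\|\omega_k\|_2^2\le\limsup Q(d_k)\le0$, and then $\|\eta_k\|_Y\to0$ by \eqref{ell}. This contradicts $\|d_k\|=1$.
\end{proof}

We now localize the problem. Put $g=\max_ig_i$. By (H2)--(H4), there is $\varepsilon>0$ such that, for a.e.\ $x$ and for $|t-\bar y(x)|\le\varepsilon$, $|\mu-\bar\lambda(x)|\le\varepsilon$,
\[
\beta(\mu)\ge\gamma/2\qquad\text{and}\qquad g_{iy}(x,t,\mu)\ge-\kappa\quad\text{for all }i.
\]
If (H5) holds, we take $\varepsilon$ so small that, in the same range, also
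\begin{equation}\label{sep}
g(x,t,\mu)=g_i(x,t,\mu)\qquad\text{for }x\in\Gamma_i.
\end{equation}
Let $\Pi$ be the ball $B(\bar\lambda,\varepsilon)$ of $L^\infty(\Gamma)$. Choose $R_0>0$ so that $2R_0\le\rho$ and $|y-\bar y|\le\varepsilon$ on $\bar\Omega$ for all $(y,u)\in\mathcal B:=B(\bar z,2R_0)$.

Only pairs in $\mathcal B$ matter. We therefore redefine $h$ and $g$ outside the interval $|t-\bar y(x)|\le\varepsilon$, continuing them by their values at its endpoints. For $|\mu-\bar\lambda(x)|\le\varepsilon$ they are now bounded and Lipschitz in $(t,\mu)$, uniformly in $x$. Moreover, for some $N$,
\begin{equation}\label{slopes}
\text{the difference quotients in $t$ of $h$ lie in }[0,N],\text{ and those of $g$ in }[-\kappa,N].
\end{equation}
Here we used that two-sided bounds on difference quotients are preserved under taking a maximum.

\begin{lemma}\label{Lchart}
For $(v,\lambda)\in U\times\Pi$, the problem
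\begin{equation}\label{robin}
Ay+h(y)=0\ \text{ in }\Omega,\qquad\partial_\nu y+g(y,\lambda)=v+\lambda\ \text{ on }\Gamma
\end{equation}
has a unique solution $y\in Y$. The map $z(v,\lambda):=(y,\,v-g(y,\lambda))$ is Lipschitz from $U\times\Pi$ to $Z$, and
\begin{equation}\label{chart}
\mathcal F(\lambda)\cap\mathcal B=\{z(v,\lambda):v\le0\}\cap\mathcal B.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{coer} and \eqref{slopes}, the left-hand sides of \eqref{robin} define a Lipschitz, strongly monotone map from $H^1(\Omega)$ to its dual. Every such map is bijective (the nonlinear Lax--Milgram lemma \cite[Theorem 25.B]{Zeidler}). Since $h$ and $g$ are bounded, the solution lies in $Y$ by \eqref{ell}.

If $y'$ corresponds to $(v',\lambda')$, then $y'-y$ solves \eqref{lin} with $f=0$, with $c$ and $b$ difference quotients of $h$ and $g(\cdot,\lambda')$, and with
\[
w=v'-v+\lambda'-\lambda+g(y,\lambda)-g(y,\lambda').
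\]
So \eqref{ell} gives the Lipschitz property. Finally, let $(y,u)\in\mathcal B$ and $v=u+g(y,\lambda)$. Then \eqref{state} says that $(y,u)=z(v,\lambda)$, and \eqref{mixed} says that $v\le0$.
\end{proof}

Put $j(v,\lambda)=J(z(v,\lambda),\lambda)$, and let $D\subset U\times U\times\Pi$ be the set of triples $(v,v',\lambda)$ for which $z(v,\lambda)$ and $z(v',\lambda)$ lie in $\mathcal B$.

\begin{lemma}\label{Lincr}
There is a map $q:D\to L^\infty(\Gamma)$ with bounded range such that
\begin{equation}\label{incr}
j(v',\lambda)-j(v,\lambda)=\int_\Gamma\beta(\lambda)\Big(\frac{v+v'}2-q(v,v',\lambda)\Big)(v'-v)\,ds.
\end{equation}
Under {\rm(H5)}, $q$ can be chosen Lipschitz from $D$ to $L^\infty(\Gamma)$.
\end{lemma}

\begin{proof}
Let $(y,u)=z(v,\lambda)$, $(y',u')=z(v',\lambda)$ and $\eta=y'-y$. We suppress the argument $\lambda$. For $\varphi\in\{L,h,\ell,g_1,\dots,g_m\}$ put
\[
\varphi^\sharp=\int_0^1\varphi_y(y+t\eta)\,dt,\qquad\text{so that}\qquad\varphi(y')-\varphi(y)=\varphi^\sharp\eta.
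\]
By \eqref{slopes}, we can also write $g(y')-g(y)=g^\sharp\eta$ with a measurable $g^\sharp$ taking values in $[-\kappa,N]$. Under (H5), \eqref{sep} allows us to take $g^\sharp=g_i^\sharp$ on $\Gamma_i$. Then $u'-u=v'-v-g^\sharp\eta$, and
\[
A\eta+h^\sharp\eta=0,\qquad\partial_\nu\eta+g^\sharp\eta=v'-v.
\]
Set $\zeta=\alpha+\beta(u+u')/2$, and let $p$ solve
\begin{equation}\label{adj}
Ap+h^\sharp p=L^\sharp,\qquad\partial_\nu p+g^\sharp p=\ell^\sharp-g^\sharp\zeta.
\end{equation}
Testing the equation for $p$ with $\eta$, and the equation for $\eta$ with $p$, we get
\begin{align*}
j(v',\lambda)-j(v,\lambda)&=\int_\Omega L^\sharp\eta\,dx+\int_\Gamma\big(\ell^\sharp\eta+\zeta\,(v'-v-g^\sharp\eta)\big)ds\\
&=\int_\Gamma(\zeta+p)(v'-v)\,ds.
\end{align*}
This is \eqref{incr} with
\[
q=\frac{g(y)+g(y')}2-\frac{\alpha+p}\beta.
\]
The data of \eqref{adj} are bounded in $L^2$, uniformly on $D$. By \eqref{ell}, $p$ is bounded in $Y$, and so $q$ is bounded in $L^\infty(\Gamma)$.

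Now assume (H5). By Lemma \ref{Lchart}, (H1) and (H2), the functions $L^\sharp,h^\sharp,\ell^\sharp,g^\sharp$ are bounded Lipschitz maps from $D$ to $L^\infty$. Likewise $\zeta$ is a bounded Lipschitz map from $D$ to $U$. For two points of $D$, labelled $1$ and $2$, the difference $p_{(1)}-p_{(2)}$ solves \eqref{lin} with $c=h^\sharp_{(1)}$, $b=g^\sharp_{(1)}$ and
\begin{align*}
f&=L^\sharp_{(1)}-L^\sharp_{(2)}-\big(h^\sharp_{(1)}-h^\sharp_{(2)}\big)p_{(2)},\\
w&=\ell^\sharp_{(1)}-\ell^\sharp_{(2)}-g^\sharp_{(1)}\big(\zeta_{(1)}-\zeta_{(2)}\big)-\big(g^\sharp_{(1)}-g^\sharp_{(2)}\big)\big(\zeta_{(2)}+p_{(2)}\big).
\end{align*}
By \eqref{ell}, $p$ is Lipschitz from $D$ to $Y$. Hence $q$ is Lipschitz from $D$ to $L^\infty(\Gamma)$.
\end{proof}

\begin{lemma}\label{Lmin}
Let $\lambda\in\Pi$, and let $z(v,\lambda)\in\mathcal B$ be locally optimal for $(P(\lambda))$. Then $v\in L^\infty(\Gamma)$. Under {\rm(H5)}, moreover, $v=\min\{0,q(v,v,\lambda)\}$.
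\end{lemma}

\begin{proof}
We have $v\le0$. Take $w\in U$ with $w\le0$, and put $v_t=v+t(w-v)$. For small $t\in(0,1)$, Lemma \ref{Lchart} and local optimality give $j(v_t,\lambda)\ge j(v,\lambda)$. By \eqref{incr},
\begin{equation}\label{vi}
\int_\Gamma\beta(\lambda)\Big(\frac{v+v_t}2-q(v,v_t,\lambda)\Big)(w-v)\,ds\ge0.
\end{equation}
Let $M$ be a bound for $\|q\|_\infty$ on $D$, and choose $w=\max\{v,-M\}$. Where $v\ge-M$, the integrand vanishes. Where $v<-M$, it is negative, because there $v<v_t<-M\le q$. Hence $v\ge-M$ a.e.

Under (H5), put $q_0=q(v,v,\lambda)$ and choose $w=\min\{0,q_0\}$. Since $v\le0$, we have $(w-q_0)(w-v)\le0$ pointwise. Letting $t\downarrow0$ in \eqref{vi} therefore gives
\[
0\le\int_\Gamma\beta(\lambda)(v-q_0)(w-v)\,ds\le-\int_\Gamma\beta(\lambda)(w-v)^2\,ds,
\]
so $v=w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{Lgrowth} is the first assertion. Let $K>0$ be a Lipschitz constant of $z(\cdot,\cdot)$, and put $s_0=\min\{\varepsilon,R_0/K\}$. Suppose that $\delta:=\|\lambda-\bar\lambda\|_\infty<s_0$ and $\hat z=(\hat y,\hat u)\in\mathcal S_{R_0}(\lambda)$. By \eqref{chart}, $\hat z=z(\hat v,\lambda)$ and $\bar z=z(\bar v,\bar\lambda)$, where
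\begin{equation}\label{vu}
\hat v=\hat u+g(\hat y,\lambda)\le0,\qquad\bar v=\bar u+g(\bar y,\bar\lambda)\le0.
\end{equation}
The ball $B(\bar z,R_0)$ is open, so $\hat z$ is locally optimal. Lemma \ref{Lmin} then shows that $\hat v$, and hence $\hat u$, is bounded.

Now exchange the two parameters. Since $K\delta<R_0$, \eqref{chart} gives
\[
\tilde z:=z(\hat v,\bar\lambda)\in\mathcal F(\bar\lambda)\cap\mathcal B,\qquad z(\bar v,\lambda)\in\mathcal F(\lambda)\cap B(\bar z,R_0).
\]
Thus \eqref{growth} applies to $\tilde z$, and $j(\hat v,\lambda)\le j(\bar v,\lambda)$. Because $J$ is Lipschitz on $\mathcal B\times\Pi$, it follows that
\begin{equation}\label{comp}
\sigma\|\tilde z-\bar z\|^2\le\big[j(\hat v,\bar\lambda)-j(\bar v,\bar\lambda)\big]-\big[j(\hat v,\lambda)-j(\bar v,\lambda)\big]\le C\delta.
\end{equation}
Together with $\|\hat z-\tilde z\|\le K\delta$, this proves \eqref{est2}.

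Under (H5), Lemma \ref{Lmin} applies to both $\hat v$ and $\bar v$, and Lemma \ref{Lincr} gives
\[
\|\hat v-\bar v\|_\infty\le\|q(\hat v,\hat v,\lambda)-q(\bar v,\bar v,\bar\lambda)\|_\infty\le C\big(\|\hat v-\bar v\|_2+\delta\big).
\]
By \eqref{vu}, the functions $\hat v-\bar v$ and $\hat u-\bar u$ differ by at most $C(\|\hat y-\bar y\|_Y+\delta)$ in $L^\infty(\Gamma)$. Therefore
\begin{equation}\label{lift}
\|\hat u-\bar u\|_\infty\le C\big(\|\hat z-\bar z\|+\delta\big),
\end{equation}
and \eqref{estinf} follows from \eqref{est2}.
\end{proof}

\begin{remark}
Under the hypotheses of Theorem \ref{main}, including (H5), the exponent $1/2$ in \eqref{est2} and \eqref{estinf} can be replaced by $1$. Write both brackets in \eqref{comp} by means of \eqref{incr}. Since $\beta$ and $q$ are bounded and Lipschitz, their difference is at most $C\delta\|\hat v-\bar v\|_2$. With $\tilde z=(\tilde y,\tilde u)$ we have $\hat v=\tilde u+g(\tilde y,\bar\lambda)$, so $\|\hat v-\bar v\|_2\le C\|\tilde z-\bar z\|$. Hence $\|\tilde z-\bar z\|\le C\delta$, then $\|\hat z-\bar z\|\le C\delta$, and \eqref{lift} gives the claim.
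\end{remark}

\begin{remark}
Under the hypotheses of Theorem \ref{main}, with or without (H5), the set $\mathcal S_{R_0}(\lambda)$ is nonempty for small $\delta$. The intersection of $\mathcal F(\lambda)$ with the closed ball of radius $R_0$ about $\bar z$ contains $z(\bar v,\lambda)$ and is weakly compact. The weakly lower semicontinuous functional $J(\cdot,\lambda)$ attains its minimum there. The proof of \eqref{est2} applies to this minimizer, which therefore lies in the open ball once $l_0\delta^{1/2}<R_0$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AGMR} W. Alt, R. Griesse, N. Metla and A. R\"osch, Lipschitz stability for elliptic optimal control problems with mixed control-state constraints, \emph{Optimization} 59 (2010), 833--849.

\bibitem{BS} J. F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, New York, 2000.

\bibitem{Grisvard} P. Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, Boston, 1985.

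\bibitem{Khanh} H. Khanh, Locally Lipschitz stability of solutions to a parametric parabolic optimal control problem with mixed pointwise constraints, arXiv:2402.03140.

\bibitem{KTWY} B. T. Kien, N. Q. Tuan, C.-F. Wen and J.-C. Yao, $L^\infty$-stability of a parametric optimal control problem governed by semilinear elliptic equations, \emph{Appl. Math. Optim.} 84 (2021), 849--876.

\bibitem{MRT} C. Meyer, A. R\"osch and F. Tr\"oltzsch, Optimal control of PDEs with regularized pointwise state constraints, \emph{Comput. Optim. Appl.} 33 (2006), 209--228.

\bibitem{MT} C. Meyer and F. Tr\"oltzsch, On an elliptic optimal control problem with pointwise mixed control-state constraints, in \emph{Recent Advances in Optimization}, Springer, Berlin, 2006, 187--204.

\bibitem{NTGH} V. H. Nhu, N. Q. Tuan, N. B. Giang and N. T. T. Huong, Lipschitz continuity of solutions and corresponding multipliers to distributed and boundary semilinear elliptic optimal control problems with mixed pointwise control-state constraints, arXiv:2105.09857.

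\bibitem{SD} N. H. Son and T. A. Dao, Locally H\"older continuity of the solution map to a boundary control problem with finite mixed control-state constraints, \emph{Numer. Funct. Anal. Optim.} 44 (2023), 987--1011; arXiv:2211.14211.

\bibitem{Sturm} K. Sturm, Minimax Lagrangian approach to the differentiability of nonlinear PDE constrained shape functions without saddle point assumption, \emph{SIAM J. Control Optim.} 53 (2015), 2017--2039.

\bibitem{Tuan} N. Q. Tuan, Locally Lipschitz stability of a parametric semilinear elliptic optimal control problem with mixed constraints, \emph{J. Optim. Theory Appl.} 197 (2023), 939--965.

\bibitem{Zeidler} E. Zeidler, \emph{Nonlinear Functional Analysis and its Applications II/B: Nonlinear Monotone Operators}, Springer, New York, 1990.

\end{thebibliography}

\end{document}
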